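# Smoothed Complexity of OSCAR and OWL Regression via Exact Screening of Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered Weighted $L_1$ (OWL) regression, also known as SLOPE, selects features and merges them into groups of equal magnitude. Screening rules and path algorithms both try to find this structure exactly. However, neither has a polynomial guarantee: the penalty is non-separable, and with $d$ features its dual ball has up to $3^d-1$ facets. In this paper, we prove such guarantees by smoothed analysis. If normalized data with $n$ samples are perturbed by Gaussian noise of size $\sigma$, the whole solution path has $O(d^2\sigma^{-1}\log(nd/\sigma))$ breakpoints in expectation, for all weights. The result extends to all submodular norms, and the factor $d^2$ is optimal already for OSCAR. Moreover, the data need not be perturbed. For every well-scaled dataset, a small random change of the OWL weights makes the path polynomially short, although every fixed strictly decreasing weight vector has well-scaled instances with exponentially long paths. Under either perturbation, a safe screening rule certifies all zeros and all groups after polynomially many proximal gradient steps.

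## 1 Introduction

OWL regression (Bondell & Reich, 2008; Bogdan et al., 2015) penalizes each coefficient according to its rank. Its solution has a discrete structure, which records the zeros, the groups of tied coefficients and the order of the groups (Schneider & Tardivel, 2022). This structure is the selected model. Once it is known, the solution is given by a linear system.

There are two main ways to find the structure exactly. Safe screening (El Ghaoui et al., 2012; Fercoq et al., 2015) certifies parts of it from an approximate solution. Bao et al. (2020) gave the first safe rule for OWL regression, and Elvira & Herzet (2023) gave stronger ones. The time such rules need depends on a margin of the unknown solution (Ndiaye et al., 2021), which can be arbitrarily small. Path algorithms (Nomura, 2020; Dupuis & Tardivel, 2024) instead follow the piecewise linear solution as the regularization decreases, and take one step per breakpoint. Even the Lasso path can have exponentially many breakpoints (Mairal & Yu, 2012). For Lasso, Li & Singer (2018) proved a polynomial bound by smoothed analysis (Spielman & Teng, 2004). As far as we know, there is no such bound for OSCAR or OWL regression. Table 1 summarizes the situation.

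**Table 1.** Breakpoints of solution paths. Our bounds hold in expectation for normalized inputs. In the last row, $\varepsilon$ is the size of the perturbation and the regularization level is at least $t_0$.

| Problem | Separability | Perturbed input | Breakpoints |
|---|---|---|---|
| Lasso (Mairal & Yu, 2012) | Separable | None | $\Theta(3^d)$ in the worst case |
| Lasso (Li & Singer, 2018) | Separable | Data | Polynomial |
| OWL and submodular norms (Theorems 1, 2) | Non-separable | Data | $\tilde O(d^2/\sigma)$ |
| OWL (Theorem 3) | Non-separable | Weights only | $O(d^3/(\varepsilon t_0))$ |

Bao et al. (2020) identified two difficulties of OWL regression: the order of the coefficients is unknown, and there are $d$ hyperparameters, none attached to a fixed feature. The first also obstructs smoothed analysis. The dual of Lasso has one independently perturbed pair of constraints per feature. The dual of OWL regression has exponentially many constraints that share only $d$ random columns. They are strongly dependent, and a union bound over them is useless.

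To overcome this, we screen ties instead of constraints. There are only $d^2$ possible relations $\beta_i=0$ or $\beta_i=\pm\beta_j$. Each has an exact test that compares one Gaussian variable with a threshold, and we charge every breakpoint to these tests. The second difficulty becomes an advantage, since the $d$ weights carry enough randomness to replace the noise in the data. We obtain an exact path algorithm with polynomial expected cost (Corollary 1), complete safe screening in polynomially many iterations (Theorem 4), and a lower bound of order $d^2$ (Theorem 5).

Comparing a random parameter with a threshold determined by the others is the idea of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). We count crossings as in Kac (1943). Perturbing the weights is related to the perturbation of right-hand sides by Kelner & Spielman (2006).

## 2 Preliminary

### 2.1 OWL Regularized Regression and Order Penalties

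Let $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ with $d\ge2$, and let $y\in\mathbb R^n\setminus\{0\}$. We write $\|\cdot\|$ for the Euclidean or operator norm and put $M_X=\max_j\|x_j\|$. For $t>0$, we study

$$\beta(t)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+t\,\Omega(\beta). \tag{1}$$

The OWL norm is $\Omega(\beta)=\sum_k\lambda_k|\beta|_{[k]}$. Here $|\beta|_{[1]}\ge\dots\ge|\beta|_{[d]}$ are the sorted magnitudes, $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\lambda_1>0$. We put $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $|\beta|_{[d+1]}=0$. OSCAR is the case $\lambda_k=\alpha_1+\alpha_2(d-k)$.

Let $\mathcal U=\{-1,0,1\}^d\setminus\{0\}$. The *size* of $u\in\mathcal U$ is its number of nonzero entries. We write $u\prec u'$ if $u$ is obtained from $u'$ by setting some nonzero entries to zero, and call a totally ordered subset of $\mathcal U$ a *chain*. Every $\beta$ is a positive combination of the chain of its signed level sets. This chain has an element of size $k$ exactly when $|\beta|_{[k]}>|\beta|_{[k+1]}$.

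An *order penalty* is a convex function $\Omega:\mathbb R^d\to\mathbb R$, positive away from $0$, such that

$$\Omega\Big(\sum_l\mu_lu_l\Big)=\sum_l\mu_l\,\Omega(u_l)$$

for every chain $(u_l)$ and all $\mu_l\ge0$. OWL norms are order penalties, with $\Omega(u)=\Lambda_k$ for $u$ of size $k$. So is every submodular norm $f(|\beta|)$, where $f$ is the Lovász extension of a nondecreasing submodular function that vanishes on $\emptyset$ and is positive on singletons (Bach, 2010). Adding the total variation on any weighted graph gives another order penalty, so the sparse fused Lasso is included.

Consider the OSCAR norm

$$\Omega_0(\beta)=\sum_i|\beta_i|+\sum_{i<j}\big(|\beta_i-\beta_j|+|\beta_i+\beta_j|\big).$$

We call $\Omega$ *strict* if it is the sum of an order penalty and a positive multiple of $\Omega_0$. An OWL norm with $\lambda_1>\dots>\lambda_d>0$ is strict.

### 2.2 Dual Path

An order penalty is the support function of the polytope

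$$C=\{z:\ u^\top z\le\Omega(u)\ \text{ for all }u\in\mathcal U\}.$$

Throughout, $s=1/t$. A vector $\beta$ solves (1) if and only if $\theta=s(y-X\beta)$ satisfies

$$X^\top\theta\in C,\qquad \theta^\top X\beta=\Omega(\beta). \tag{2}$$

In that case $\theta=\theta(s)$ is the projection of $sy$ onto $K=\{\theta:X^\top\theta\in C\}$.

The *slack* of $u$ is $g_u(s)=\Omega(u)-u^\top X^\top\theta(s)$. Let $\mathcal T(s)$ be the set of *tight* vectors, namely those with zero slack. By (2), all level sets of $\beta(t)$ are tight. An *event* is a value of $s$ at which $\mathcal T$ is not locally constant.

**Property 1.** *Let $\theta(s)$ be the projection of $sy$ onto any polyhedron with $0$ in its interior. Then $\theta(s)\neq0$, and the set of tight inequalities changes finitely often. On an open interval where this set is constant, $\theta$ is affine and $s\theta'(s)=Q\theta(s)$. Here $Q$ projects onto the orthogonal complement of the tight normals. In particular, $\|s\theta'(s)\|\le\|\theta(s)\|$.*

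*Proof.* An interior point is the projection only of itself, so $\theta(s)\ne0$. Projection onto a polyhedron is piecewise affine, which gives finiteness. On such an interval, $sy-\theta$ lies in the span of the tight normals, so $Q\theta=sQy$. The tight equations fix $(I-Q)\theta$. Hence $\theta'=Qy$. ∎

### 2.3 Perturbation Models

**Data model.** The order penalty is fixed, and

$$X=\bar X+\sigma G,\qquad y=\bar y+\sigma\zeta,$$

where $G$ and $\zeta$ have independent standard normal entries. We put $M=\max_j\|\bar x_j\|$ and $\nu=1+\sqrt2M/\sigma$.

**Weight model.** The data $X,y$ are fixed and arbitrary. The penalty is the OWL norm with weights $\lambda=\bar\lambda+\xi$. Here $\bar\lambda$ is any nonincreasing nonnegative vector, and $\xi_1\ge\dots\ge\xi_d$ are the sorted values of $d$ independent uniform variables on $[0,\varepsilon]$. This penalty is almost surely strict.

Let $N(t_0,t_1)$ be the number of *breakpoints* in $(t_0,t_1)$, that is, points near which $\beta(t)$ is not affine.

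**Property 2.**

*(a) If $\Omega$ is strict, then $\mathcal T(s)$ is a chain.*

*(b) In both models, almost surely $X$ is injective on $\operatorname{span}\mathcal T(s)$ for all $s$. Then $\beta(t)$ is unique and continuous, and every breakpoint corresponds to an event.*

*(c) In the data model, let $N_m$ count the breakpoints for the penalty $\Omega+\Omega_0/m$. Then $N\le\liminf_mN_m$ almost surely.*

*Proof.* (a) If $u,u'$ are tight, then $\Omega(u+u')\ge\Omega(u)+\Omega(u')$. So the triangle inequality is an equality for every term of $\Omega_0$. The terms $|\beta_i|$ exclude opposite signs. Suppose neither support contains the other. Choose $i$ only in the support of $u$ and $j$ only in that of $u'$. The linear form $u_i\beta_i-u'_j\beta_j$ equals $1$ at $u$ and $-1$ at $u'$, a contradiction.

(b) Let the columns of $U\in\mathbb R^{d\times k}$ be linearly independent elements of $\mathcal U$, and let $h>0$ list their penalties. There are finitely many such $U$. If its columns are all tight, then $(XU)^\top\theta=h$.

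In the data model, $XU$ has a density. It is almost surely injective if $k\le n$, and its row space almost surely misses $h$ if $k>n$. In the weight model we need only consider chains, and then $h$ has a density. If $XUc=0$ for some $c\ne0$, tightness forces $c^\top h=0$, which has probability zero.

Thus $\beta(t)$ is the unique solution of $X\beta=y-t\theta(1/t)$ in $\operatorname{span}\mathcal T$. By Property 1 it is affine between events. Continuity follows from uniqueness and local boundedness of the minimizers.

(c) For the same reason, the solutions converge pointwise as $m\to\infty$. Every neighborhood of a breakpoint contains three values of $t$ that witness non-affinity. They remain witnesses for large $m$. ∎

By Property 2 and Fatou's lemma, it suffices to count events for strict penalties.

## 3 Number of Breakpoints

In this section, we first derive the screening test for a tie. We then bound the number of breakpoints in the two models.

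### 3.1 Exact Screening Test for a Tie

We call the $2d^2$ vectors $\pm e_i$ and $\pm e_i\pm e_j$ ($i<j$) *roots*. Every zero or tie is an equation $a^\top\beta=0$ for a root $a$. Split the design into

$$w_a=Xa,\qquad X_a=X\big(I-aa^\top/\|a\|^2\big).$$

Let $\theta_a(s)$ be the projection of $sy$ onto $K_a=\{\theta:X^\top\theta\in C+\mathbb Ra\}$, and define the threshold

$$b_a(s)=\max\big\{v:\ X_a^\top\theta_a(s)+va/\|a\|^2\in C\big\}.$$

Both $\theta_a$ and $b_a$ depend only on $(X_a,y)$. In the data model, $w_a\sim\mathcal N(\bar Xa,\sigma^2\|a\|^2I)$ is independent of $(X_a,y)$.

**Property 3.** *Suppose (1) has a unique solution. Then $a^\top\beta(t)=0$ if and only if $-b_{-a}\le w_a^\top\theta_a\le b_a$. In that case $\theta(s)=\theta_a(s)$, and every $u\in\mathcal U$ with $a^\top u=1$ satisfies*

$$0\le b_a(s)-w_a^\top\theta_a(s)\le\|a\|^2g_u(s). \tag{3}$$

*Proof.* Let $\tilde\beta$ minimize (1) over $a^\perp$, and put $\tilde\theta=s(y-X\tilde\beta)$. The optimality conditions are $\tilde\theta\in K_a$ and $\tilde\theta^\top X\tilde\beta=\Omega(\tilde\beta)$. Every $\theta\in K_a$ has $\theta^\top X\tilde\beta\le\Omega(\tilde\beta)$. So $sy-\tilde\theta$ is normal to $K_a$ at $\tilde\theta$, and $\tilde\theta=\theta_a$.

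By (2), $\tilde\beta$ solves (1) if and only if

$$X^\top\theta_a=X_a^\top\theta_a+(w_a^\top\theta_a)\,a/\|a\|^2$$

lies in $C$. This is the stated test. Finally, the point $X^\top\theta_a+(b_a-w_a^\top\theta_a)a/\|a\|^2$ lies in $C$. Taking its inner product with $u$ gives (3). ∎

Property 3 shows that one scalar test monitors the slacks of exponentially many constraints. We also need an estimate for Gaussian slabs.

**Property 4.** *Let $w\sim\mathcal N(m,\varsigma^2I)$, let $\theta\neq0$ and $p$ be fixed vectors, and let $J$ be an interval of length $\ell$. Then*

$$\mathbb P(w^\top\theta\in J)\le\frac{0.4\,\ell}{\varsigma\|\theta\|},\qquad \mathbb E\big[|w^\top p|\,\mathbf 1\{w^\top\theta\in J\}\big]\le0.4\,\ell\,\frac{\|p\|}{\|\theta\|}\Big(1+\frac{\|m\|}{\varsigma}\Big).$$

*Proof.* The standard normal variable $x=(w-m)^\top\theta/(\varsigma\|\theta\|)$ must fall in an interval of length $\ell/(\varsigma\|\theta\|)$. Its density $\phi$ is at most $0.4$, which gives the first bound.

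Let $p_1,p_2$ be the lengths of the components of $p$ parallel and orthogonal to $\theta$. Then

$$\mathbb E\big[|w^\top p|\ \big|\ x\big]\,\phi(x)\le0.4\|m\|\|p\|+\varsigma\Big(\frac{p_1}{\sqrt{2\pi e}}+\frac{p_2}{\pi}\Big).$$

Since $1/(2\pi e)+1/\pi^2<0.16$, the last bracket is at most $0.4\|p\|$. Integration gives the second bound. ∎

### 3.2 Upper Bound for Perturbed Data

**Theorem 1.** *In the data model, for every order penalty and all $0<t_0<t_1<\infty$,*

$$\mathbb E\,N(t_0,t_1)\le0.8\,\nu\,d^2\log(t_1/t_0). \tag{4}$$

*If the penalty is strict, then also*

$$\mathbb E\,N(t_0,t_1)\le0.8\,\nu\,d\int_{t_0}^{t_1}\big(1+2\,\mathbb E\|\beta(t)\|_0\big)\frac{dt}{t}. \tag{5}$$

*Both bounds also hold for any fixed $y\neq0$.*

*Proof.* We assume that $\Omega$ is strict and count the events in $(s_0,s_1)=(1/t_1,1/t_0)$.

*Step 1: at each event, some slack closes.* Let $s^*$ be an event. On each of the two adjacent open intervals, $\mathcal T$ is constant and contained in $\mathcal T(s^*)$. On at least one of them, say $I$, the containment is proper. Write the chain on $I$ as $u_1\prec\dots\prec u_k$, put $u_0=0$, and choose $u\in\mathcal T(s^*)$ outside this chain. On $I$, the slack $g_u$ is affine and positive, and it tends to zero at $s^*$.

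*Step 2: its speed splits among roots.* By Property 2(a), $u$ fits into the chain directly after some $u_l$ with $0\le l\le k$. Let $S$ be the support of $u-u_l$. We define a set $A$ of roots in two cases.

If $\beta_S$ vanishes throughout $I$, let $A=\{\omega_ie_i:i\in S\}$, where $\omega_i$ is the $i$-th entry of $u$. Then

$$u=u_l+\sum_{a\in A}a.$$

Otherwise $l<k$, because $\beta$ is a nonnegative combination of $u_1,\dots,u_k$. Let $S'$ be the support of $u_{l+1}-u$, and let $\omega_i$ be the $i$-th entry of $u_{l+1}$. The numbers $\omega_i\beta_i$ with $i\in S\cup S'$ are all equal. Their common value is nonnegative, affine in $t$ and not identically zero, so it is positive on $I$. Put $c=|S|+|S'|\ge2$ and

$$A=\{\omega_ie_i-\omega_je_j:\ i\in S,\ j\in S'\}.$$

Comparing coordinates gives

$$u=u_l+\frac{|S|}{c}(u_{l+1}-u_l)+\frac1c\sum_{a\in A}a .$$

In both cases, every $a\in A$ has $a^\top u=1$, satisfies $a^\top\beta=0$ on $I$, and has coefficient at most $1/\|a\|^2$ in the decomposition. Tightness gives $u_j^\top X^\top\theta'=0$ on $I$ for all $j$, and Property 3 gives $\theta=\theta_a$ on $I$. Therefore

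$$|g_u'|=|u^\top X^\top\theta'|\le\sum_{a\in A}\frac{|w_a^\top\theta_a'|}{\|a\|^2}\qquad\text{on }I. \tag{6}$$

*Step 3: counting.* For $\eta>0$ and each root $a$, define

$$F_a(s,\eta)=\frac{|w_a^\top\theta_a'(s)|}{\|a\|^2\eta}\ \mathbf 1\big\{0\le b_a(s)-w_a^\top\theta_a(s)\le\|a\|^2\eta\big\}.$$

For small $\eta$, the set $I_\eta=\{s\in I:g_u(s)\le\eta\}$ is an interval of length $\eta/|g_u'|$. By (3), the indicator equals one on $I_\eta$ for all $a\in A$. Hence (6) gives

$$1\le\sum_{a\in A}\int_{I_\eta}F_a(s,\eta)\,ds .$$

For small $\eta$, the intervals of different events are disjoint and lie in $(s_0,s_1)$. So the number of events is at most

$$\liminf_{\eta\to0}\ \sum_a\int_{s_0}^{s_1}F_a(s,\eta)\,ds, \tag{7}$$

where the sum runs over all roots. Conditionally on $(X_a,y)$, only $w_a$ is random. Property 4, followed by Property 1 for $K_a$, yields

$$\mathbb E[F_a(s,\eta)\mid X_a,y]\le0.4\,\nu\,\frac{\|\theta_a'(s)\|}{\|\theta_a(s)\|}\le\frac{0.4\,\nu}{s}. \tag{8}$$

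Fatou's lemma and summation over the $2d^2$ roots prove (4).

*Step 4: sparse solutions.* For a root $a$ supported on $\{i,j\}$, let $\chi_a(s)$ indicate that no minimizer of (1) over $a^\perp$ has $\beta_i=\beta_j=0$. It depends only on $(X_a,y)$. Whenever Step 2 uses this root, $\chi_a=1$ on $I$, so we may multiply $F_a$ by $\chi_a$ in (7).

If $\chi_a=1$, then $\beta_i(t)$ or $\beta_j(t)$ is nonzero. Thus these indicators sum to at most $4d\|\beta(t)\|_0$. Adding the $2d$ roots $\pm e_i$ gives (5). ∎

Theorem 1 shows that the number of facets plays no role. The bound (4) does not depend on the penalty, the response or the sample size. The bound (5) replaces one factor $d$ by the expected support size.

**Remark 1.** The response may depend on the design. Suppose the rows of $(X,y)$ are independent $\mathcal N(0,\Gamma)$, where $\Gamma$ has unit diagonal and smallest eigenvalue $\sigma^2>0$. This covers noisy linear models with correlated Gaussian features. It is a mixture of data models in which the rows of $(\bar X,\bar y)$ have covariance $\Gamma-\sigma^2I$. So (4) holds with $M$ replaced by $\mathbb EM\le\sqrt n+\sqrt{2\log d}$.

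Next, we remove the restriction on $t$. Let $\kappa$ be the ratio of the largest to the smallest value of $\Omega$ on the unit sphere. Every OWL norm has $\kappa\le d$, since $\lambda_1\|\beta\|_\infty\le\Omega(\beta)\le\lambda_1\|\beta\|_1$.

**Theorem 2.** *In the data model with $M,\|\bar y\|,\sigma\le1$, every order penalty satisfies*

$$\mathbb E\,N(0,\infty)=O\Big(\frac{d^2}{\sigma}\log\frac{nd\kappa}{\sigma}\Big).$$

*Proof.* The ratio $\kappa$ converges under the approximation in Property 2(c), so we may again assume strictness. Rescale $\Omega$ so that $\|\beta\|\le\Omega(\beta)\le\kappa\|\beta\|$.

The solution vanishes only on an initial interval of $s$, whose end is the first event. For every later event, $\beta\ne0$ on the interval $I$ of Step 1. For each $a\in A$, we then have on $I$

$$\|\beta\|\le\Omega(\beta)=\theta^\top X_a\beta\le s\|y\|\|X_a\|\|\beta\|.$$

After counting the first event separately, we may therefore start the integral for $a$ in (7) at $1/(\|X_a\|\|y\|)$. By (8), the range $s\le1$ contributes at most

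$$0.4\,\nu\,\mathbb E\log_+(\|X_a\|\|y\|)=O(\nu\log(nd))$$

for each root.

For the range $s\ge1$, let $\tau$ be the smallest nonzero singular value of $X_a$, and put $B=\kappa/\tau$. Since $\|X_a^\top\theta_a\|\le\kappa$, the component of $\theta_a$ in the range of $X_a$ has norm at most $B$.

*Case $n<d$.* The range is $\mathbb R^n$, so $\|\theta_a\|\le B$. Fix $X_a$ and $s$. The map $y\mapsto\theta_a$ is Lipschitz. Almost everywhere, its Jacobian is $sQ$ for an orthogonal projector $Q$, and $\theta_a'=Qy$. Gaussian integration by parts in $y$ gives

$$\mathbb P(\theta_a'\ne0)\le\mathbb E\operatorname{tr}Q=\frac{\mathbb E[\zeta^\top\theta_a]}{s\sigma}\le\frac Hs,\qquad H=\frac{\sqrt n\,B}{\sigma}.$$

*Case $n\ge d$.* Let $y^\perp$ be the component of $y$ orthogonal to the range of $X_a$. The normals of $K_a$ lie in this range. Hence $\|\theta_a\|\ge s\|y^\perp\|$, and Property 1 gives $\|\theta_a-s\theta_a'\|\le B$.

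Also $|b_a|\le\kappa\|a\|$. So for $\eta\le1$, wherever $F_a\neq0$,

$$s|w_a^\top\theta_a'|\le3\kappa\|a\|+|w_a^\top(\theta_a-s\theta_a')|.$$

The two bounds of Property 4 give

$$\mathbb E[F_a\mid X_a,y]\le\frac{0.4\,\nu H}{s^2},\qquad H=\frac{3\kappa/\sigma+B}{\|y^\perp\|}.$$

In both cases, together with (8),

$$\mathbb E\int_1^\infty F_a\,ds\le0.4\,\nu\,\mathbb E\int_1^\infty\min\Big(1,\frac Hs\Big)\frac{ds}{s}\le0.4\,\nu\,(1+\mathbb E\log_+H).$$

In the second case, $\mathbb P(\|y^\perp\|\le x)\le x/\sigma$. To bound $\tau$, write $X_a$ in an orthonormal basis of $a^\perp$ and fix a maximal square submatrix. If $\tau\le x$, one of its columns is within $\sqrt d\,x$ of the span of the others. Hence $\mathbb P(\tau\le x)\le d^{3/2}x/\sigma$. These tail bounds give $\mathbb E\log_+H=O(\log(nd\kappa/\sigma))$. Summing over the roots completes the proof. ∎

### 3.3 Upper Bound for Perturbed Weights

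In this part, the data are arbitrary. We leave out one position of the order instead of one tie.

Let $S_k(z)=\sum_{l\le k}|z|_{[l]}$. Let $\theta^k(s)$ be the projection of $sy$ onto

$$K^k=\{\theta:\ S_l(X^\top\theta)\le\Lambda_l\ \text{ for all }l\ne k\},$$

and put $\varphi_k(s)=S_k(X^\top\theta^k(s))$. The function $\varphi_k$ is determined by $(\Lambda_l)_{l\ne k}$.

**Property 5.** *In the weight model, given $(\Lambda_l)_{l\ne k}$, the variable $\Lambda_k$ is uniform on an interval whose length $\ell_k$ satisfies $\mathbb E[1/\ell_k]\le2d/\varepsilon$.*

*Proof.* The vector $(\Lambda_l)$ is uniform on a simplex, so its conditional laws are uniform. Put $\xi_{d+1}=0$. When $\Lambda_k$ alone decreases, the only inequality of the simplex that can fail is $\xi_k\ge\xi_{k+1}$, and this spacing shrinks at rate at most $2$. The probability that $\Lambda_k$ is within $h$ of the lower end of its interval is therefore

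$$\mathbb E\min(1,h/\ell_k)\le\mathbb P(\xi_k-\xi_{k+1}\le2h)\le2dh/\varepsilon .$$

Divide by $h$ and let $h\to0$. ∎

**Theorem 3.** *In the weight model, for every $X$, $y$, $\bar\lambda$ and $t_0>0$,*

$$\mathbb E\,N(t_0,\infty)\le\frac{d^2(d+1)\,M_X\|y\|}{\varepsilon\,t_0}.$$

*Proof.* If $\varphi_k(s)<\Lambda_k$, then $\theta^k(s)\in K$. So $\theta(s)=\theta^k(s)$, and no vector of size $k$ is tight. Conversely, suppose no vector of size $k$ is tight. Removing these constraints does not change the projection, so $\varphi_k(s)<\Lambda_k$.

Now suppose $\varphi_k(s)\ne\Lambda_k$ for all $k$. Then the set of tight sizes is constant near $s$. Nearby tight sets are subsets of the chain $\mathcal T(s)$, which has one element of each tight size. Hence $s$ is not an event.

It remains to count the solutions of $\varphi_k(s)=\Lambda_k$ in $(0,1/t_0)$. The function $\varphi_k$ is piecewise affine and $kM_X\|y\|$-Lipschitz. The integral over all levels of the number of solutions equals its total variation, which is at most $kM_X\|y\|/t_0$. By Property 5, the expected number of solutions is at most $2dkM_X\|y\|/(\varepsilon t_0)$. Summing over $k$ gives the claim. ∎

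Theorem 3 needs no assumption on the rank or conditioning of $X$, and the perturbed estimator is still an OWL estimator on the original data.

## 4 Path Following and Safe Screening

In this section, we apply these bounds to two algorithms for OWL regression.

### 4.1 Algorithms

Algorithm 1 is the usual homotopy, written in terms of chains. Nomura (2020) and Dupuis & Tardivel (2024) describe implementations of this approach.

**Algorithm 1: Exact path for strictly decreasing positive weights**

1. Start with $s=0$ and the empty chain.
2. Let the columns of $U$ be the current chain, and let $h$ list their penalties. Put
$$\mu(s)=(U^\top X^\top XU)^{-1}(sU^\top X^\top y-h),\qquad\beta=U\mu/s,\qquad\theta=sy-XU\mu .$$
3. Increase $s$ until an entry of $\mu$ reaches zero or a new vector becomes tight. If neither ever happens, stop.
4. Remove or insert the corresponding vector, and return to step 2.

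Algorithm 2 treats a single problem. We take $t=1$ and write $\beta^*=\beta(1)$ and $\theta^*=\theta(1)$. Its input is any ball containing $\theta^*$, such as the duality gap ball used by Bao et al. (2020), whose dual variable has the opposite sign. Like the tests of Elvira & Herzet (2023), it is based on partial sums.

**Algorithm 2: Safe screening of zeros and ties**

Input: $\theta$ and $\rho$ with $\|\theta-\theta^*\|\le\rho$.

1. Compute $z=X^\top\theta$ and $R=M_X\rho$.
2. Mark each position $k$ with $\Lambda_k-S_k(z)>kR$.
3. For each feature $j$, compute
$$p_j^-=1+\#\{i:|z_i|>|z_j|+2R\},\qquad p_j^+=\#\{i:|z_i|\ge|z_j|-2R\}.$$
4. Report $\beta^*_j=0$ if all positions $k\ge p_j^-$ are marked.
5. Report $|\beta_i^*|=|\beta_j^*|$ if all positions $k$ with $\min(p_i^-,p_j^-)\le k<\max(p_i^+,p_j^+)$ are marked.

**Remark 2.** The iterative rule of Bao et al. (2020) is safe, but it need not find all zeros, contrary to their Property 5. Take $X=I_2$, $\lambda=(2,1)$ and $y=(1.2,1.2)$. Then $\beta^*=0$, while both correlations exceed $\lambda_2$, so that rule never removes a feature. This persists under small perturbations.

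### 4.2 Theoretical Analysis

**Corollary 1.** *In both models, Algorithm 1 almost surely computes the exact path with one step per event. Each step takes $O(nd^2+d^3\log d)$ arithmetic operations. The expected number of steps obeys the bounds of Theorems 1–3.*

*Proof.* Fix a chain with $XU$ injective. In the data model, given $X$, the vector $\mu(s)/s$ moves on a line with a fixed direction and an offset that has a density. In the weight model, the same holds for $\mu(s)$. So almost surely no entry of $\mu$ vanishes identically, and no two entries vanish at the same $s>0$.

If all multipliers of $\mathcal T(s)$ are positive, then $\mathcal T$ is locally constant by continuity. Otherwise exactly one vector $u$ has multiplier zero, and the chain on each side of $s$ is $\mathcal T(s)$ or $\mathcal T(s)\setminus\{u\}$. The two sides must differ. If they agreed, the multiplier or the slack of $u$ would be a nonnegative affine function with an isolated interior zero. Hence the steps are exactly the events, which is what the proofs above count.

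The linear algebra costs $O(nd^2+d^3)$. Along a segment, the signs and the order of the magnitudes of $X^\top\theta$ change at most $d^2$ times. Between changes, the sums $S_k$ are $d$ affine functions found by one sort. So the next tight vector is found in $O(d^3\log d)$ operations. ∎

For screening, put $\gamma=\sigma\|\theta^*\|$ in the data model and $\gamma=\varepsilon$ in the weight model. Either $\theta^*=y$ or some constraint is tight, so $\|\theta^*\|\ge\min\{\|y\|,\lambda_1/(dM_X)\}$.

**Theorem 4.** *Algorithm 2 is safe. In both models, with probability at least $1-\delta$, it reports every zero and every tie between nonzero coefficients whenever $R\le\delta\gamma/(8d^3)$. Accelerated proximal gradient descent supplies such a ball after*

$$K_0=\Big\lceil\frac{8d^{7/2}M_X\|X\|\|y\|^2}{\lambda_1\,\delta\,\gamma}\Big\rceil$$

*iterations.*

*Proof.* Put $z^*=X^\top\theta^*$, $g_k=\Lambda_k-S_k(z^*)$ and $g_0=0$. Call position $k$ *tied* if $|\beta^*|_{[k]}=|\beta^*|_{[k+1]}$.

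*Safety.* The level sets of $\beta^*$ are tight, so each maximizes $u^\top z^*$ among vectors of its size. Therefore $g_k=0$ at untied positions, $\beta_j^*z_j^*\ge0$ for all $j$, and one permutation sorts both $|\beta^*|$ and $|z^*|$.

Since $\|z-z^*\|_\infty\le R$, every marked position has $g_k>0$ and is tied. For the same reason, feature $j$ occupies a position in $[p_j^-,p_j^+]$. So all reports are correct.

*Completeness.* Let $\Delta$ be the minimum of $g_k$ over tied positions, and suppose $4dR<\Delta$. Then all tied positions are marked. We have $|z^*|_{[k]}=\lambda_k+g_{k-1}-g_k$. So at an untied position $k<d$,

$$|z^*|_{[k]}-|z^*|_{[k+1]}\ge g_{k-1}+g_{k+1}.$$

Consider the block of zeros, or a maximal block of at least two equal nonzero magnitudes. By this inequality, its values of $|z^*|$ are separated from all others by at least $\Delta>4R$. Hence $[p_j^-,p_j^+]$ stays within the positions of the block for each member $j$, and the block is reported.

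*The margin in the data model.* Let $k$ be tied. Let $\omega_j$ be the sign of $\beta_j^*$ if it is nonzero, and otherwise a sign with $\omega_jz_j^*=|z_j^*|$. Let $u$ have entries $\omega_j$ on the first $k$ features of the order and zeros elsewhere. Its slack is $g_k$.

Let feature $i$ occupy position $k$. If $\beta_i^*=0$, take $a=\omega_ie_i$. Otherwise take $a=\omega_ie_i-\omega_je_j$, where $j$ occupies position $k+1$. Then $a^\top\beta^*=0$ and $a^\top u=1$.

By Property 3, the inequality $\Delta\le\eta\|\theta^*\|$ therefore implies, for some root $a$,

$$0\le b_a-w_a^\top\theta_a\le\|a\|^2\eta\|\theta_a\|.$$

By Property 4 and a union bound over the roots, this has probability at most $2d^2\eta/\sigma$.

*The margin in the weight model.* If $k$ is tied, then $\beta^*$ is a nonnegative combination of tight vectors of sizes other than $k$. So $X\beta^*$ is normal to $K^k$ at $\theta^*$. This gives $\theta^*=\theta^k(1)$ and $g_k=\Lambda_k-\varphi_k(1)$. Property 5 and a union bound over $k$ give $\mathbb P(\Delta\le\eta)\le2d^2\eta/\varepsilon$.

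In both models, $\Delta>\delta\gamma/(2d^2)$ with probability at least $1-\delta$, as required.

*Iterations.* Start from zero with step size $\|X\|^{-2}$. After $m$ iterations, the objective error is at most $2\|X\|^2\|\beta^*\|^2/(m+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). By (2), the error of any $\beta$ is at least $\frac12\|X\beta-X\beta^*\|^2$. Also $\lambda_1\|\beta^*\|/\sqrt d\le\Omega(\beta^*)\le\|y\|^2/2$. So the current residual lies within the computable radius

$$\rho=\frac{\sqrt d\,\|X\|\|y\|^2}{\lambda_1(m+1)}$$

of $\theta^*$, which gives $K_0$. ∎

Theorem 4 bounds the identification time without any assumption on a margin or a restricted eigenvalue.

## 5 Lower Bounds

In this section, we first show that the factor $d^2$ is optimal. We then show that some perturbation is necessary.

### 5.1 Gaussian Designs

**Theorem 5.** *There are constants $c>0$ and $0<t_0<t_1$ with the following property. Let $d$ be large and $n=4d$. Let $X$ have independent $\mathcal N(0,1/n)$ entries, and let $y\sim\mathcal N(0,I)$ be independent of $X$. For OSCAR with $\alpha_1=1$ and all sufficiently small $\alpha_2>0$, we have $\mathbb E\,N(t_0,t_1)\ge cd^2$.*

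*Proof.* We first show that a constant fraction of the pairs of coefficients cross on the Lasso path.

Consider Lasso under the constraint $\beta_1=\beta_2$. Its design is $Y=[x,x_3,\dots,x_d]$ with $x=(x_1+x_2)/\sqrt2$, and its first coefficient has weight $\sqrt2$. Let $v(t)$ and $r(t)$ be its solution and residual, with $t=0$ denoting least squares. With probability tending to one:

- The singular values of $Y$ lie in $[1/3,2]$, since the extreme ones converge to $1/2$ and $3/2$ (Davidson & Szarek, 2001).
- We have $\sqrt d\le\|r(0)\|\le2\sqrt d$ and $\|v(0)\|\ge\sqrt d/3$, by chi-square concentration.
- At least $d/2$ entries of $v(0)$ exceed $1/10$ in magnitude, since its direction is uniform.

Optimality gives $\|Y^\top r(t)\|\le t\sqrt d$. Hence $\|r(t)-r(0)\|\le3t\sqrt d$ and $\|v(t)-v(0)\|\le9t\sqrt d$. For $t\le1/180$, at least $d/4$ entries of $v(t)$ are therefore nonzero. This gives $\|Y^\top r(t)\|\ge t\sqrt d/2$ and $\|r(t)-r(0)\|\ge t\sqrt d/4$.

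Since $r(t)-r(0)$ is orthogonal to $r(0)$, the angle between $r(t)$ and $r(0)$ has tangent in $[t/8,3t]$. Take $t_1\le1/180$ and $t_0=t_1/48$. The angle between $r(t_0)$ and $r(t_1)$ is then at least

$$c_1=\arctan(t_1/8)-\arctan(t_1/16)>0 .$$

Let $\tilde r(t)$ be the Lasso residual for $x_3,\dots,x_d$ alone. If $v_1(t)=0$, then $|x^\top\tilde r(t)|\le\sqrt2\,t$. With probability tending to one, $\|\tilde r(0)\|\ge\sqrt d$ and, by the singular value bound, $\tilde r$ is $3\sqrt d$-Lipschitz. Given such a path, $x^\top\tilde r(0)$ is normal with variance at least $1/4$. The total variation of $x^\top\tilde r$ on $[0,t_1]$ has mean at most $1.5\,t_1$. So for a small constant $t_1$, with probability at least $1/2$ the angle bound holds and $v_1\ne0$ on $[t_0,t_1]$.

These two conditions depend only on $(Y,y)$, and $w=x_1-x_2$ is an independent isotropic Gaussian vector. Given them, $w^\top r(t_0)$ and $w^\top r(t_1)$ have opposite signs with probability at least $c_1/\pi$.

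When $v_1\ne0$, the Lasso objective is differentiable in $\beta_1,\beta_2$ at the constrained solution, and it has the subgradient $-\frac12(w^\top r)(e_1-e_2)$ there. By convexity, the unconstrained solution satisfies

$$\operatorname{sign}(\beta_1-\beta_2)=\operatorname{sign}(w^\top r).$$

So with probability at least $c_1/(2\pi)$, the two coefficients cross at a nonzero value. By symmetry, the same holds for every pair.

Given $X$, a support and a sign vector, the Lasso solution lies on a line with a fixed direction and an offset that has a density. Hence ties at nonzero values are almost surely finite in number and occur at distinct times. The expected number of distinct crossing times is thus at least $\binom d2c_1/(2\pi)$.

Take small disjoint intervals around these times. As $\alpha_2\to0$, the OSCAR path converges to the Lasso path. So on each interval it also reverses the order of two magnitudes $|\beta_i|$ and $|\beta_j|$. Suppose it were affine there. Then all slacks would be affine in $s$. A level set containing $i$ but not $j$ would be tight throughout, and so would one containing $j$ but not $i$. This contradicts Property 2(a). Each interval therefore contains a breakpoint, and Fatou's lemma completes the proof. ∎

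Here $M=0$, so Theorem 5 matches (4) up to a constant factor.

### 5.2 Unperturbed Instances

Mairal & Yu (2012) construct an invertible $X^0\in\mathbb R^{p\times p}$ and a response $y^0$ whose Lasso path has $(3^p+1)/2$ segments with distinct sign patterns, including the zero segment. We embed this example in a well-scaled OWL problem.

**Property 6.** *Let $d=2p$ and $\lambda_1>\dots>\lambda_d>0$. There are data with $M_X\le2\lambda_1$ and $\|y\|\le2$ for which $X\beta(t)$ has at least $(3^p-3)/2$ breakpoints in $(1/2,2)$.*

*Proof.* Let $b(\tau)$ and $r^0(\tau)$ be the Lasso solution and residual for $0<\tau\le\tau_{\max}$, where $\tau_{\max}$ is the smallest parameter with zero solution. Scale $y^0$ so that $\|b\|_1\le1/4$ along the path.

Let $q_1,\dots,q_d$ be the columns of $X^0$ and their negatives. Let $u_k$ be the indicator vector of $\{1,\dots,k\}$. For small $\eta>0$, define the data by

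$$Xu_k=\Lambda_k\,(1,\eta q_k),\qquad y=(1,\eta y^0).$$

Write $X^0b=\sum_k\mu_kq_k$, where $\mu$ lists the positive and negative parts of $b$. Then $q_k^\top r^0\le\tau$, with equality if $\mu_k>0$. Put

$$\beta=\sum_k\frac{\mu_k}{\Lambda_k}u_k,\qquad t=1-\|b\|_1+\eta^2\tau .$$

The residual is $r=(1-\|b\|_1,\eta r^0)$. So $u_k^\top X^\top r\le t\Lambda_k$, with equality if $\mu_k>0$. For small $\eta$, the vector $X^\top r=(1-\|b\|_1)\lambda+O(\eta^2)$ is positive and decreasing, uniformly in $\tau$. Thus $u_k^\top X^\top r=S_k(X^\top r)$, and (2) holds.

The parameter $t$ increases continuously with $\tau$ and stays in $(1/2,2)$. The last $p$ coordinates of $X\beta(t)$ trace the curve $\eta X^0b(\tau)$. Consecutive segments of $b$ have different supports, so this curve has at least $(3^p-3)/2$ corners. ∎

On the same data, Theorem 3 gives only $O(d^3\lambda_1/\varepsilon)$ expected breakpoints in $(1/2,2)$ once the weights are perturbed.

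## 6 Conclusion

In this paper, we proved that the path of OWL regression, and of regression with any submodular norm, has smoothed complexity quadratic in the number of features, up to a logarithmic factor. The quadratic dependence is optimal. For OWL regression, perturbing only the weights gives a polynomial bound on every well-scaled dataset. Both perturbations yield exact path following in expected polynomial time and complete safe screening in polynomially many iterations. We do not know whether the dependence on $1/\sigma$, the logarithm in Theorem 2 or the cubic dependence on $d$ in Theorem 3 can be improved.
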